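# Bootstrap accuracy for the mean of many small strata

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sub-sample of fixed size $n\ge2$ is observed in each of $K$ populations, which are either fixed strata or drawn at random, and the average of the $K$ population means is estimated. We construct a corrected studentized statistic which is Gaussian up to an error $O(K^{-(n-1)/2})$. This order is optimal: whatever smooth symmetric statistic is used, no resampling scheme or other estimator approximates its distribution with an error of smaller order. Outside at most $n$ levels, the same order limits the coverage accuracy of one-sided confidence bounds, unless they carry noise of order $K^{-(n-2)/4}$ standard errors. For $n\geq3$ this amount of noise is sufficient to pass the limit.

## Contents

1. Introduction
2. Empirical estimation with small sub-samples
3. Accuracy of bootstrap estimation
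4. Discussion

## 1. Introduction

Many designs take a few observations from each of a large number $K$ of populations. The populations are fixed in stratified sampling and random in two-stage sampling. In both cases the average $\widehat\mu'_K$ of the sub-sample means estimates the average $\bar\mu_K$ of the population means. Pons [13] studied the Gaussian limit of the studentized difference, and its bootstrap by resampling of individuals, for sub-sample sizes growing as a power of $K$. That paper also raises the dependence of bootstrap accuracy on these sizes. Here we ask for the best accuracy that a given sub-sample size $n$ allows, when both the statistic and the resampling scheme may be chosen freely.

For one i.i.d. sample there is no best order. Each inversion of an Edgeworth expansion [1, 9, 16], or iteration of the bootstrap [3, 10], gains a further one. For stratified samples, Bickel and Freedman [6] proved first order validity with any number of strata. Rao and Wu [14] matched the third moment when $n\ge3$, and second order results for survey designs are given in [7, 15]. A third order refinement for regression with clustered errors is given in [8]. We know of no published result that determines the best order for small strata.

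We show that $n$ observations per population give exactly $n-1$ orders, that is, the error
$$K^{-(n-1)/2}.$$
Proposition 3.1 attains this order for heterogeneous populations. Proposition 3.3 proves that it cannot be improved by any estimator of the distribution of any smooth symmetric statistic. Thus with two observations per stratum no bootstrap improves on the order of the Gaussian approximation, and with three nothing improves on the order of a single skewness correction. Propositions 3.4 and 3.5 treat arbitrary confidence bounds, and determine how far a bound must depart from the smooth one to have a smaller coverage error.

The obstruction is the $(n+1)$-th moment of the population means. It is classical that $n$ observations give no unbiased estimator of the $(n+1)$-th power of a mean [11]. This alone gives no lower bound, since each estimated correction changes the coefficient of that moment in the expansion, and might cancel it. The main step is to show that, after all the lower order corrections, the coefficient is a polynomial in the Gaussian quantile $z$ with leading term $z^n/(n+1)!$.

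## 2. Empirical estimation with small sub-samples

Let $F_1,\dots,F_K$ be independent random distributions on $[0,1]$, with means $\mu_k$. They are non-random for *fixed strata*, and have a common law $P$ in *two-stage sampling*. Given the $F_k$, all observations are independent and $X_k=(X_{k1},\dots,X_{kn})$ is a sample from $F_k$. The corresponding conditional expectation is $E_F$. The size $n\ge2$ is fixed. Let $\widehat\mu_k$ and $\widehat V_k$ be the mean and the unbiased variance of $X_k$, and put
$$\varepsilon=K^{-1/2},\qquad d_k=\widehat\mu_k-\mu_k,\qquad D=\varepsilon\sum_kd_k=K^{1/2}(\widehat\mu'_K-\bar\mu_K).$$
The variance $v=E_FD^2$ is estimated by $\widehat v=(nK)^{-1}\sum_k\widehat V_k$. We write $\Phi,\phi$ for the standard Gaussian d.f. and density, and $c,C$ for positive constants independent of $K$.

For a finite list $\lambda$ of integers $\ge2$ with sum $|\lambda|$, let $\nu_\lambda(F)$ be the product of the central moments of $F$ of those orders, and let $\theta_\lambda=K^{-1}\sum_k\nu_\lambda(F_k)$. Expand $\nu_\lambda$ in raw moments. A product of at most $n$ raw moments is the mean of a monomial in the sample. Hence for $|\lambda|\le n$, $\nu_\lambda$ has a symmetric unbiased estimator $h_\lambda$, a homogeneous polynomial of degree $|\lambda|$. Symmetric unbiased estimators are unique [11], so $h_\lambda$ is translation invariant and depends only on the residuals $X_{ki}-\widehat\mu_k$. For $|\lambda|=n+1$ only one product has too many factors, and for a constant $e_\lambda$,
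$$\nu_\lambda(F_k)=e_\lambda\,\mu_k^{n+1}+E_F(\text{a polynomial in }X_k).\tag{1}$$

Let $h$ be a bounded vector function of a sub-sample. We use the partial Cramér condition of Bai and Rao [2]: for some $c_0,t_0>0$,
$$E\big|E\{e^{itd_k}\mid h(X_k)\}\big|\le1-c_0\qquad\text{for all }|t|\ge t_0\text{ and all }k.\tag{C}$$
Conditioning on more variables can only increase the left side. This gives two examples.

(a) Let $\mathcal F$ be the set of laws on $[0,1]$ with a density between $1/2$ and $2$. If $F_k\in\mathcal F$, then (C) holds for the residuals. Indeed the law of $X_k$ has a mixture component of fixed weight under which $\widehat\mu_k$ is uniform on $[1/3,2/3]$ and independent of the residuals.

(b) Suppose that, with a fixed positive probability, $F_k=(1-p)G+pG'$, where $G,G'$ have different means and $p$ has a polynomial density of degree at most $n+1$ on $[0,1]$. Then (C) holds for the whole sub-sample. Indeed on this component the density of $p$ given $X_k$ is a polynomial of degree at most $2n+1$, so its characteristic function is uniformly $O(1/|t|)$.

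Put $T=K^{-1}\sum_kh(X_k)$ and $\theta=E_FT$. For an integer $l$ and a multi-index $\beta$, let $\kappa_{l\beta}$ be the average over $k$ of the joint cumulant of order $(l,\beta)$ of $(d_k,h(X_k))$ under $F_k$. Thus $\kappa_{20}=v$. For smooth functions $u(\theta,\varepsilon)$ and $w(\theta)$, define $\Pi_j$ by the formal series
$$\sum_{j\ge0}\varepsilon^j\Pi_j=\exp\Big\{{\sum}'\varepsilon^{l+2|\beta|-2}\frac{\kappa_{l\beta}}{l!\,\beta!}(-\partial_x)^l\partial_\theta^\beta\Big\}\;w(\theta)\,\Phi\Big(\frac{x+u(\theta,\varepsilon)}{\sqrt{\kappa_{20}}}\Big)\Big|_{x=0}.\tag{2}$$
The sum $\sum'$ is over $l+|\beta|\ge2$, $(l,\beta)\ne(2,0)$. All the $\kappa_{l\beta}$ are held constant in the differentiation.

**Proposition 2.1** *Assume (C). Let $w$ be bounded, and let $u,w$ be $C^\infty$ for small $\varepsilon\geq 0$ and $\theta$ in a ball of fixed radius about $ET$. Let $\Omega$ be the event that $\theta$ lies in the ball of half that radius and $v\ge Ev/2$. For each $J$ there is a $C$ such that*
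$$E\big[w(T)1\{D\le u(T,\varepsilon)\}\big]=\sum_{j\le J}\varepsilon^jE(\Pi_j1_\Omega)+O(L^C\varepsilon^{J+1}),$$
*where $L\ge1$ bounds $|w|$ and the derivatives of $u,w$ of orders $0$ to $C$ on the ball. The remainder is uniform over the populations satisfying (C).*

*Proof.* Every characteristic function satisfies $1-|f(2t)|\le4(1-|f(t)|)$. So the left side of (C) is at most $1-c\min(t^2,1)$ for all $t$. In particular $Ev\ge c$. By Hoeffding's inequality, the probability that $\Omega$ fails or that $T$ leaves the ball is exponentially small.

Let $G$ and $f$ be the d.f. and the characteristic function of $D$ given all the $h(X_k)$. By independence, $E|f(t)|\le\exp\{-c\min(t^2,K)\}$. Take an even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and let $\Psi$ be its integral from $-\infty$. Put $b=\varepsilon^{1/4}$ and $G_b(x)=\int\Psi((x-y)/b)\,dG(y)$. Esseen's inequality [12, Ch. V] gives
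$$\sup_x|G-G_b|\le C\int_{1/b<|t|<\varepsilon^{-J-2}}\frac{|f(t)|}{|t|}\,dt+C\varepsilon^{J+2}/b .$$
The right side has mean $O(\varepsilon^{J+1})$. We may therefore replace the indicator by $\Psi((u(T,\varepsilon)-D)/b)$.

Now condition on the $F_k$, on $\Omega$, and expand in $T$ about $\theta$ to order $2J+1$. The remainder has mean $O(L^C(\varepsilon/b)^{2J+2})$, and the terms have means
$$\frac1{\beta!}\partial_\theta^\beta\{w(\theta)\,\Gamma_\beta(u(\theta,\varepsilon))\},\qquad\Gamma_\beta(x)=E_F\big[(T-E_FT)^\beta\,\Psi((x-D)/b)\big].$$
The Fourier transform of $\Gamma_\beta'$ vanishes for $|t|>2/b$. For $|t|\le2/b$ and complex $|s|\le1$, the cumulant series converges and
$$E_Fe^{itD+s\cdot(T-\theta)}=e^{-vt^2/2}\exp\Big\{{\sum}'\varepsilon^{l+2|\beta|-2}\frac{\kappa_{l\beta}}{l!\,\beta!}(it)^ls^\beta\Big\}.$$
The last exponent is $O(\varepsilon(1+|t|)^3)=o(1)$. Expansion to order $\varepsilon^J$ leaves a remainder $O(\varepsilon^{J+1}(1+|t|)^Ce^{-vt^2/2})$, with a further factor $|t|$ when $s=0$. Cauchy's formula in $s$ and Fourier inversion in $t$ then give expansions of $\Gamma_\beta$ and of its derivatives, with uniform remainder $O(\varepsilon^{J+1})$. Each $s^\beta$ carries at least the power $\varepsilon^{|\beta|}$, so summing over $|\beta|\le2J+1$ gives all the terms of (2) up to order $J$. ∎

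Unless stated otherwise, $w=1$. We shall use the following consequence of (2). For $j\ge1$, adding $\varepsilon^ju_j(\theta)$ to $u$ leaves $\Pi_0,\dots,\Pi_{j-1}$ unchanged and adds to $\Pi_j$ the term
$$u_j(\theta)\,v^{-1/2}\,\phi\big(u(\theta,0)/\sqrt v\big).\tag{3}$$

## 3. Accuracy of bootstrap estimation

### 3.1. A corrected studentized statistic

We invert the expansion term by term as in [9, 16], keeping count of the number of observations that each term requires. Let $h$ have the components $\widehat V_k/n$ and $h_\lambda$, $3\le|\lambda|\le n$, so that $\theta=(v,(\theta_\lambda)_{3\le|\lambda|\le n})$. For all $|\lambda|\ge3$ put $\tau_\lambda=\theta_\lambda/v^{|\lambda|/2}$. A polynomial in $z$ and the $\tau_\lambda$ has *grade* $j$ if, in each monomial, the numbers $|\lambda|-2$ add up to $j$. Consider
$$u=\sqrt v\,\Big\{z+\sum_{j=1}^{n-2}\varepsilon^jp_j(z,\tau)\Big\},\qquad p_j\text{ of grade }j.\tag{4}$$
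Grade $j$ involves only $|\lambda|\le j+2$, so $u$ is a function of $z$, $\theta$ and $\varepsilon$.

For any such $u$ we have $\Pi_0=\Phi(z)$, and $\Pi_j/\phi(z)$ is a polynomial of grade $j$ for $j\geq1$. To see this, note that $d_k$ and $h_\lambda(X_k)$ are homogeneous polynomials in the $X_{ki}-\mu_k$, of degrees $1$ and $|\lambda|$. Hence $\kappa_{l\beta}$ is a linear combination, with coefficients depending only on $n,l,\beta$, of the $\theta_{\lambda'}$ with
$$|\lambda'|=l+\sum_\lambda\beta_\lambda|\lambda|,$$
where the first component of $h$ counts as $|\lambda|=2$. Give $\theta_\lambda$ the grade $|\lambda|-2$, $\varepsilon$ the grade $-1$, and $x,z$ the grade $0$. Then $u$ has grade $0$. So has each term of the operator in (2), because
$$-(l+2|\beta|-2)+\Big(l+\sum\beta_\lambda|\lambda|-2\Big)-\sum\beta_\lambda(|\lambda|-2)=0 .$$
Thus $\Pi_j/\phi(z)$ is a polynomial in $z$, $v^{\pm1/2}$ and the $\theta_\lambda$, of grade $j$. It is invariant under the change of scale $\theta_\lambda\mapsto c^{|\lambda|}\theta_\lambda$, so it is a polynomial in $z$ and the $\tau_\lambda$.

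By (3), we can now choose $p_1,\dots,p_{n-2}$ successively so that
$$\Pi_1=\dots=\Pi_{n-2}=0\quad\text{identically in }z\text{ and the }\theta_\lambda .$$
For example, $p_1=-(2z^2+1)\tau_3/(6n^2)$ when $n\ge3$. The next term has grade $n-1$:
$$\Pi_{n-1}/\phi(z)=\sum_{|\lambda|=n+1}c_\lambda(z)\tau_\lambda+\big(\text{terms of degree}\ge2\text{ in the }\tau_\lambda,\ |\lambda|\le n\big).\tag{5}$$
With $e_\lambda$ from (1), define the polynomial
$$q_n(z)=\sum_{|\lambda|=n+1}c_\lambda(z)e_\lambda .$$

It remains to make $u$ increasing in $z$. Let $m\ge1$ bound the degrees in $z$ of the $p_j$, and put $u_z=u+\sqrt v\,\varepsilon^nz^{2nm+1}$. For bounded $\tau$ and small $\varepsilon$,
$$v^{-1/2}\partial_zu_z\ge1+(\varepsilon z^{2m})^n-C\varepsilon(1+|z|^m)\ge1/2,$$
since $\varepsilon|z|^m\le\sqrt\varepsilon\,\{1+(\varepsilon z^{2m})^n\}$. Define $R_n$ as the solution $z$ of
$$u_z(T,\varepsilon)=D .$$
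If $\widehat v=0$ or $u_z$ is not increasing, put $R_n=0$. Under (C) this has exponentially small probability.

**Proposition 3.1** *If (C) holds for the residuals, then uniformly in $z$ and in the populations,*
$$P(R_n\le z)=\Phi(z)+K^{-(n-1)/2}\phi(z)\Big\{q_n(z)\frac{K^{-1}\sum_kE\mu_k^{n+1}}{(Ev)^{(n+1)/2}}+B(z)\Big\}+O(K^{-n/2}).$$
*Here $B$ is a polynomial of bounded degree with bounded coefficients, determined by the laws of the observed vectors $X_k$. In particular*
$$\sup_z|P(R_n\le z)-\Phi(z)|\le CK^{-(n-1)/2}.$$

*Proof.* For $|z|\le\log K$, apply Proposition 2.1 to $u_z$, with $J=n$ and $L$ a power of $\log K$. The term added to $u$ affects only $\Pi_n$, which is $\phi(z)$ times a polynomial and so is bounded. In (5) the $\theta_\lambda$ may be replaced by their means, with an error $O(\varepsilon)$, and (1) then gives the stated form. For $|z|>\log K$ the result follows from the values at $\pm\log K$ and the monotonicity of the d.f. ∎

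### 3.2. The term that cannot be estimated

**Proposition 3.2** *For every $n\ge2$, the polynomial $q_n$ has degree $n$ and leading coefficient $1/(n+1)!$.*

*Proof.* We evaluate the identities of Section 3.1 at values describing one population added to a Gaussian variable of known variance. Let $X$ be a sample of size $n$ from the Bernoulli law $F$ with parameter $p$. Let $\widehat\mu$ be its mean and $d=\widehat\mu-p$. With $u$ as in (4), substitute
$$v=1+\varepsilon^2\nu_2(F)/n,\qquad\theta_\lambda=\varepsilon^2\nu_\lambda(F)\quad(|\lambda|\ge3).$$
The factors $\varepsilon^{l+2|\beta|-2}\kappa_{l\beta}$ in (2) become the cumulants of $(\varepsilon d,\varepsilon^2h(X))$. The missing cumulant of order $(2,0)$ is supplied by the heat equation, $\Phi(x/\sqrt v)=\exp\{(v-1)\partial_x^2/2\}\Phi(x)$. Hence (2) becomes the Taylor series in $\varepsilon$ of
$$E\,\Phi\big(u(\theta^0+\varepsilon^2h(X),\varepsilon)-\varepsilon d\big),\qquad\theta^0=(1,0,\dots,0).$$

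Write $u(\theta^0+\varepsilon^2h(X),\varepsilon)=z+\sum_{j\ge2}\varepsilon^jy_j(X)$. The $y_j$ are symmetric in $X$ and polynomial in $z$. Let
$$g(x)=\frac{\Phi(z+x)-\Phi(z)}{\phi(z)}=\sum_{j\ge1}g_jx^j .$$
Then $g_j$ is a polynomial in $z$ with leading term $(-z)^{j-1}/j!$. After the substitution every $\Pi_j$ with $j\ge1$ is $O(\varepsilon^2)$, so (5) gives
$$E\,g\Big(-\varepsilon d+\sum_{j=2}^n\varepsilon^jy_j\Big)=\varepsilon^{n+1}e(z,p)+O(\varepsilon^{n+2}),\tag{6}$$
where $e(z,p)=\sum c_\lambda(z)\nu_\lambda(F)-Ey_{n+1}$.

Expectation is a linear bijection from the symmetric functions on $\{0,1\}^n$ onto the polynomials in $p$ of degree at most $n$. Therefore the coefficient of $p^{n+1}$ in $e(z,p)$ is $q_n(z)$. Also, the coefficient of $\varepsilon^j$ in (6) determines $y_j$ from $y_2,\dots,y_{j-1}$ for $j\le n$. By induction $y_j$ has degree at most $j-1$ in $z$: a product of $g_l$ with $l$ factors of total order $j$ has degree at most $(l-1)+(j-l)$. For the same reason $e$ has degree at most $n$ in $z$.

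In the coefficient of each $\varepsilon^j$ in (6), keep only the coefficient of $z^{j-1}$. This replaces $g(x)$ by $1-e^{-x}$. Denoting by $\tilde y_j$ and $\tilde e$ the coefficients of $z^{j-1}$ in $y_j$ and of $z^n$ in $e$, and multiplying by $e^{\varepsilon p}$, we obtain
$$E\exp\Big(\varepsilon\widehat\mu-\sum_{j=2}^n\varepsilon^j\tilde y_j(X)\Big)=e^{\varepsilon p}-\varepsilon^{n+1}\tilde e(p)+O(\varepsilon^{n+2}).$$
The left side is the mean of a function of $X$ alone, so it has degree at most $n$ in $p$. The coefficient of $p^{n+1}$ in $\tilde e$ must therefore be $1/(n+1)!$. ∎

Only the highest powers of $p$ matter in computing $q_n$ from (6). One may take $y_j$ proportional to $\widehat\mu^j$ and replace $E\widehat\mu^j$ by $n(n-1)\cdots(n-j+1)p^j/n^j$. This gives
$$q_2=\frac{2z^2+1}{12},\qquad q_3=\frac{9z^3+17z}{216},\qquad q_4=\frac{32z^4+138z^2+41}{3840}.$$

### 3.3. Arbitrary resampling schemes

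A bootstrap procedure chooses a statistic $R$, depending on the data and on $\bar\mu_K$, and estimates its d.f. We call $R$ *regular* if $R=r(D,T,\varepsilon)$, where

- $T=K^{-1}\sum_kh(X_k)$ for any finite vector $h$ of bounded measurable symmetric functions;
- for some $F^0\in\mathcal F$, $r$ is $C^\infty$ with $\partial r/\partial D>0$ for all real $D$, all $T$ near $E_{F^0}h$ and all small $\varepsilon\ge0$.

The difference $D$, the studentized statistic $D/\sqrt{\widehat v}$ and $R_n$ are regular. So are their smooth increasing transformations with estimated coefficients. No restriction is placed on the estimator of the d.f., which may be randomized.

**Proposition 3.3** *For every regular $R$ there are $x\in\mathbb R$ and $c>0$ such that, for all large $K$ and every estimator $\widehat H$,*
$$\sup E\,|\widehat H-P(R\le x)|\ge cK^{-(n-1)/2}.$$
*The supremum may be taken over the two-stage models with $P$ carried by $\mathcal F$, or over the fixed strata $F_1,\dots,F_K\in\mathcal F$.*

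By example (a) and Proposition 3.1, the choice $R=R_n$, $\widehat H=\Phi(x)$ attains this order in both settings.

*Proof.* *A family of models.* Add to $h$ the functions used in Section 3.1. Then remove components which are almost everywhere affine functions of the others, until none is left. Both $R$ and $u_z$ are smooth functions of the resulting $T\in\mathbb R^M$.

The vectors $E_Fh$, $F\in\mathcal F$, lie in no hyperplane. Indeed, suppose that a bounded symmetric $\psi$ has mean zero for all $F\in\mathcal F$. By homogeneity $\int\psi f^{\otimes n}=0$ for all $f$ near $1$ in $L^\infty$, and polarization gives $\psi=0$ a.e. Choose $G_0,\dots,G_M\in\mathcal F$ with affinely independent $E_{G_l}h$, and $G,G'\in\mathcal F$ with different means. Let $\ell$ be the Legendre polynomial of degree $n+1$ on $[0,1]$. For a small $\delta>0$, draw a population as follows:

- $F^0$ with probability $1-2\delta$;
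- $G_l$ with probability $\delta\pi_l$, where $\pi$ is in the open simplex;
- $(1-p)G+pG'$ with probability $\delta$, where $p$ has density $1+s\ell(p)$ and $|s|<1/2$.

Since $\ell$ is orthogonal to the polynomials of degree at most $n$, the law of the data does not depend on $s$. On the other hand $E\mu_k^{n+1}$ is a non-constant affine function of $s$. The mean $a=ET$ is an affine bijective function of $\pi$, and ranges over an open set on which $r$ is smooth. We use $(a,s)$ as the parameter. Condition (C) holds by example (b).

By Proposition 3.2, choose $z$ with $q_n(z)\ne0$. Fix a point $a^0$, write $v(a)=Ev$, and put $x=r(z\sqrt{v(a^0)},a^0,0)$. By the implicit function theorem, $\{R\le x\}=\{D\le u(T,\varepsilon)\}$ for $T$ near $a^0$ and small $\varepsilon$, with $u$ smooth. Restrict $a$ to a small ball about $a^0$. The $\kappa_{l\beta}$ and $\theta$ are averages of bounded i.i.d. variables whose moments are affine in $(a,s)$. Proposition 2.1 and a Taylor expansion about their means give, locally uniformly,
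$$P_{a,s}(R\le x)=\sum_{j=0}^{n-1}\varepsilon^jH_j(a,s)+O(\varepsilon^n),$$
with smooth $H_j$.

*Two cases.* At least one of the following holds.

(i) Some $H_j$ with $j\le n-1$ depends on $s$.

(ii) Some $H_j$ with $j\le n-2$ depends on $a$.

Suppose that neither does. Then $H_0,\dots,H_{n-2}$ are constants, with $H_0=\Phi(z)$, and so $u(a,0)=z\sqrt{v(a)}$. Define $z_\varepsilon$ by $\Phi(z_\varepsilon)=\sum_{j\le n-2}\varepsilon^jH_j$. By Proposition 3.1, the thresholds $u$ and $u_{z_\varepsilon}$ give probabilities which differ by $O(\varepsilon^{n-1})$. Applying (3) for $j=1,\dots,n-2$ in turn shows that their Taylor coefficients agree to that order. Thus $u-u_{z_\varepsilon}=\varepsilon^{n-1}u_*(a)+O(\varepsilon^n)$ for a smooth $u_*$. By (3) again,
$$H_{n-1}(a,s)=\phi(z)\Big\{q_n(z)\frac{E\mu_k^{n+1}}{v(a)^{(n+1)/2}}+B(z)+\frac{u_*(a)}{\sqrt{v(a)}}\Big\}.$$
This depends on $s$, a contradiction.

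In case (i), two parameters give the same law to the data and probabilities $P(R\le x)$ which differ by at least $c\varepsilon^{n-1}$. If (i) fails, take the smallest $j$ in (ii) and a point $a$ with $\nabla H_j(a)\ne0$. Compare $a$ with $a+\delta'\varepsilon\nabla H_j(a)$. The probabilities differ by at least $c\varepsilon^{j+1}\ge c\varepsilon^{n-1}$. The Kullback–Leibler divergence between the laws of the $K$ populations is $O(\delta'^2)$, so for small $\delta'$ the laws of the data are within $1/2$ in total variation. In either case Le Cam's two-point bound proves the result for two-stage sampling.

*Fixed strata.* Put $\mathbf F=(F_1,\dots,F_K)$ and $H(\mathbf F)=P(R\le x\mid\mathbf F)$. Suppose that $\widehat H$ estimates $H(\mathbf F)$ with risk at most $\eta$ for all $\mathbf F\in\mathcal F^K$. Consider any two-stage model on $\mathcal F$.

The joint density of two sub-samples from the same population is at least $c_1=16^{-n}$ times the product of their marginal densities. Hence $E\,Var(f(X_k)\mid F_k)\ge c_1Var f(X_k)$ for every $f$. In other words, the squared maximal correlation of $F_k$ and $X_k$ is at most $1-c_1$. The maximal correlation of a sequence of independent pairs is the largest of those of the pairs [17]. So, if $\mathbf F'$ is a conditionally independent copy of $\mathbf F$ given the data,
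$$P(\mathbf F\in S,\mathbf F'\notin S)=E\,Var(1_S(\mathbf F)\mid\text{data})\ge c_1P(\mathbf F\in S)P(\mathbf F\notin S)$$
for every measurable $S$. Integrating over the level sets of $H$ and using Jensen's inequality,
$$c_1E|H(\mathbf F)-EH(\mathbf F)|\le E|H(\mathbf F)-H(\mathbf F')|\le2\eta .$$
Thus $\widehat H$ estimates the two-stage probability $EH(\mathbf F)$ with risk at most $(1+2/c_1)\eta$, and the first part applies. ∎

### 3.4. Coverage of confidence bounds

Write a lower confidence bound for $\bar\mu_K$ as $\widehat\mu'_K-\varepsilon U$. It covers when $D\le U$. Here $U$ is any function of the data and of an independent randomization. At the level $\Phi(z)$, Section 3.1 gives $U^0=u_z(T,\varepsilon)$, set to $0$ if $\widehat v=0$.

For the lower bound, binary observations are enough. Let $\mathcal B$ be the set of two-stage models in which $F_k$ is Bernoulli and its parameter $p$ has a polynomial density, of degree at most $n+1$, strictly between $1/2$ and $2$. Let $a\in\mathbb R^n$ contain the probabilities that a sub-sample has total $1,\dots,n$, and let $s=Ep^{n+1}$. The coordinates $(a,s)$ identify $\mathcal B$ with an open subset of $\mathbb R^{n+1}$. The law of the data depends only on $a$, and (C) holds by example (b).

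**Proposition 3.4** *Let $q_n(z)\ne0$ and let $\mathcal O\subset\mathcal B$ be open and non-empty. For a bound $U$, put*
$$\eta=\sup_{\mathcal O}|P(D\le U)-\Phi(z)|,\qquad\rho^2=\sup_{\mathcal O}E\min\{(U-U^0)^2,1\}.$$
*There is a $c>0$ such that, for all large $K$ and every $U$,*
$$\eta+K^{-1/2}\rho^2\ge cK^{-(n-1)/2}.$$

*Proof.* We integrate the coverage against smooth weights in $a$, a device used for other expansions in [5]. The weights will be chosen so that a perturbation of $U^0$ has no first order effect.

Let $A\in\mathbb R^n$ contain the observed frequencies of the totals. Let $m_{a,s}(A,x)$ be the joint mass function in $A$ and density in $x$ of $(A,D)$. Consider the characteristic function of the indicators of the total and of $d_k$, for one population. On $[-\pi,\pi]^n\times\mathbb R$ it has modulus less than $1$ outside the origin, and it is $O(1/|t|)$ in the last variable. Its $K$-th power therefore has an exponentially small integral outside a neighbourhood of the origin, even after multiplication by $|t|$. Fourier inversion of the cumulant expansion, as in [4, §§19, 22], gives for every $J$
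$$K^{n/2}m_{a,s}(A,x)=\sum_{j\le J}\varepsilon^j\chi_j\big(a,s;(A-a)/\varepsilon,x\big)+O(\varepsilon^{J+1}).$$
Here $\chi_0$ is the limiting Gaussian density, and the $\chi_j$ are polynomial multiples of it, smooth in $(a,s)$. The expansion is uniform in $A,x$, locally uniform in $(a,s)$, and may be differentiated once in $x$.

Choose a closed ball $\mathcal A$ and $s_0\ne s_1$ with $\mathcal A\times\{s_0,s_1\}\subset\mathcal O$. Let $S$ be a closed ball in the interior of $\mathcal A$. For smooth $f$ supported in $S$, substitute $a=A-\varepsilon y$ and use Taylor's formula. Since $J$ above is arbitrary, we obtain for every $J$
$$I_sf(A,x):=K^n\!\int f(a)\,m_{a,s}(A,x)\,da=\sum_{j\le J}\varepsilon^jL_{js}f(A,x)+O(\varepsilon^{J+1}),\tag{7}$$
and likewise for the derivative in $x$. The $L_{js}f$ are smooth, vanish for $A\notin S$, and have Gaussian decay in $x$. The first one is
$$L_{0s}f=f(A)\,v(A)^{-1/2}\phi\big(x/\sqrt{v(A)}\big),$$
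which does not depend on $s$.

Fix such an $f$ which is a probability density, and put
$$f_\varepsilon=f+\sum_{j=1}^{n-1}\varepsilon^jf_j,\qquad W=I_{s_1}f-I_{s_0}f_\varepsilon .$$
On $S$, $U^0$ is a smooth function of $(A,\varepsilon)$. In the expansion of $W(A,U^0)$, the function $f_j$ first appears at order $\varepsilon^j$, as $-f_j(A)\phi(z)/\sqrt{v(A)}$. We can therefore choose the $f_j$ successively, smooth and supported in $S$, so that $W(A,U^0)=O(\varepsilon^n)$ on $S$.

The function $W$ vanishes for $|x|>1/\varepsilon$. By (7), $|\partial_xW|+\int|W|dx=O(\varepsilon)$ on $S$, and $\int|W|dx=O(\varepsilon^n)$ outside $S$. Consequently
$$\Big|\int_{U^0}^UW(A,x)\,dx\Big|\le C\varepsilon\,1_S(A)\min\{(U-U^0)^2,1\}+C\varepsilon^n.\tag{8}$$

Given $A$, the variables $U$ and $D$ are independent, and the law of $U$ does not depend on $(a,s)$. Hence
$$\begin{aligned}\Lambda(U)&:=\int f(a)P_{a,s_1}(D\le U)\,da-\int f_\varepsilon(a)P_{a,s_0}(D\le U)\,da\\&=K^{-n}\sum_AE\Big[\int_{-\infty}^UW(A,x)\,dx\Bigm|A\Big].\end{aligned}$$
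There are $O(K^n)$ values of $A$. The local limit theorem for the multinomial law gives $\int_{\mathcal A}P_a(A)\,da\ge cK^{-n}$ for $A\in S$. So (8) yields
$$|\Lambda(U^0)-\Lambda(U)|\le C\varepsilon\rho^2+C\varepsilon^n .$$
On the other hand, $f_\varepsilon-f=O(\varepsilon)$, so Proposition 3.1 and the definition of $\eta$ give
$$\Lambda(U^0)-\Lambda(U)=\varepsilon^{n-1}\phi(z)q_n(z)(s_1-s_0)\int\frac{f(a)\,da}{v(a)^{(n+1)/2}}+O(\eta+\varepsilon^n).$$
Comparing the two estimates proves the result. ∎

The inequality also holds with the suprema taken over fixed Bernoulli strata, since the two-stage expectations are averages of those for fixed strata.

It applies in particular to every bound with a Cornish–Fisher type expansion. Suppose that $U=u(A,\varepsilon)+\Delta$, with $u$ smooth and
$$\sup_{\mathcal O}E\min(\Delta^2,1)=o(K^{-(n-2)/2}).$$
Then $\liminf K^{(n-1)/2}\eta>0$. Otherwise $\eta=o(\varepsilon^{n-1})$ along a subsequence. The conditional density of $D$ given the data is uniformly bounded, by Fourier inversion, so $P(D\le u)-\Phi(z)=o(\varepsilon^{(n-2)/2})$. This forces $u(a,0)=z\sqrt{v(a)}$ and, by (3), agreement of the Taylor coefficients of $u$ and $u_z$ of all orders $j\le(n-2)/2$. Then $\rho^2=o(\varepsilon^{n-2})$ on a smaller open set, contrary to Proposition 3.4.

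The exponent in this condition on $\Delta$ is sharp.

**Proposition 3.5** *Let $n\ge3$ and $z\in\mathbb R$. There is a randomized bound $U$ such that, uniformly under (C) for the residuals,*
$$P(D\le U)=\Phi(z)+O(K^{-n/2}),\qquad E\min\{(U-U^0)^2,1\}=O(K^{-(n-2)/2}).$$

*Proof.* Choose $z_-<z<z_+$ with $\Phi(z_-)+\Phi(z_+)=2\Phi(z)$. Since $\phi\circ\Phi^{-1}$ is strictly concave, $\omega=2\phi(z)-\phi(z_-)-\phi(z_+)$ is positive. Let
$$w(\theta)=v^{-n/2}(b_0+b_1\theta_{(n)}),$$
where $b_1$ is chosen below and $b_0$ is then taken large enough that $w(T)\ge0$. Use each of the thresholds $u_{z_-}$ and $u_{z_+}$ with probability $\varepsilon^{n-2}w(T)$, and $u_z$ otherwise. This is possible outside an event of exponentially small probability, on which we use $U^0$.

Let $\kappa_{1\lambda}$ be the average covariance of $d_k$ with the component $\lambda$ of $h$. By Proposition 2.1 with the weight $w$, the randomization changes the coverage by
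$$\varepsilon^{n-1}\omega\,v^{-1/2}\sum_\lambda\kappa_{1\lambda}\,\partial_\lambda w+O(\varepsilon^n),$$
where all averages are evaluated at their means. The derivative in $v$ involves only $v,\theta_{(3)},\theta_{(n)}$, which are estimable.

The covariance $\kappa_{1(n)}$ is a combination of the $\theta_\lambda$ with $|\lambda|=n+1$. For a Bernoulli population it equals $n^{-1}p(1-p)\,d\nu_n/dp$, and $\nu_n$ has leading term $(-1)^{n-1}(n-1)p^n$. So the coefficient of $\mu_k^{n+1}$ in it, in the sense of (1), is not zero. We choose $b_1$ to cancel the term in $q_n(z)$ of Proposition 3.1.

The terms with $|\lambda|=n+1$ now form $v^{-(n+1)/2}\sum c'_\lambda\theta_\lambda$, with constants satisfying $\sum c'_\lambda e_\lambda=0$. By (1), $\sum c'_\lambda\nu_\lambda$ has a symmetric unbiased estimator, which is translation invariant by uniqueness. Append it to $h$. The whole coefficient of $\varepsilon^{n-1}$ in the coverage is then a smooth function $Q(ET)$. By (3), it is removed by subtracting $\varepsilon^{n-1}\sqrt{\widehat v}\,Q(T)/\phi(z)$ from $u_z$. Finally $U-U^0=O(\varepsilon^{n-1})$ outside an event of probability $O(\varepsilon^{n-2})$. ∎

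## 4. Discussion

With many strata, the order of accuracy available to the bootstrap is set by the number of observations in a stratum. Each further observation gains exactly one factor $K^{-1/2}$. The limit disappears when the sub-samples grow, as in [13]. If the strata belong to $\mathcal F$ and $n$ is a multiple of a fixed $m$, one may cut the sub-samples into blocks of size $m$, and Proposition 3.1 gives the error $O((nK)^{-(m-1)/2})$.

For the smallest sizes, Proposition 3.4 covers broad classes of bounds, with distances measured in truncated root mean square, uniformly over $\mathcal O$.

- For $n=2$, every bound asymptotically equivalent to the Gaussian bound has a worst-case coverage error of order at least $K^{-1/2}$.
- For $n=3$ and a level other than $1/2$, every bound within $o(K^{-1/4})$ standard errors of the Gaussian bound has an error of order at least $K^{-1}$.
- For $n=4$, every bound within $o(K^{-1/2})$ standard errors of the skewness-corrected bound has an error of order at least $K^{-3/2}$.

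Proposition 3.3 has no exceptional case, but Proposition 3.4 excludes the real zeros of $q_n$, of which there are at most $n$. For $n\le4$ the only one is $z=0$ for $n=3$. We do not know whether $q_n$ has a non-zero real root for some larger $n$.
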